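# Causal Explanation of Local Concept Drift – Sparse, Separated Subgroups in an Arbitrary Stationary Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changes rarely affect a whole population in the same way. Causal drift explanations name the features whose mechanisms have changed, but they presuppose that one causal graph describes all of the data. In this work, drift takes place in hidden subgroups with time-independent weights, each with its own unknown graph. The rest of the population is stationary and otherwise arbitrary. For $d$ categorical features, we recover the exact causal explanation of every drifting subgroup from three time windows, using $O(\log(d/w)/(w\gamma)^2)$ unlabelled samples and time $d^{O(\log(2/w))}/\gamma^2$. The drifting subgroups must have bounded-degree graphs, initial conditional probabilities bounded away from zero, weight at least $w$, and a faithfulness-type margin of at least $\gamma$. Any two of them must also differ by a fixed amount in a number of features of order $\log d\log(2/w)+\log(1/\gamma)$. For $w\ge1/d$, the sample size is optimal up to a constant. We also prove lower bounds on the number of windows, the separation, and the statistical query complexity.

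**Keywords:** Concept Drift · Explainable AI · Computational Causality · Local Explanations · Hidden Subgroups

## 1 Introduction

Monitored systems usually pool data from many sources, such as machines in a factory, districts of a supply network, or schools in a region. The source of a record is often unknown, and different sources may follow different causal laws. When the distribution of such data changes, an operator wants to know who is affected and where to intervene.

Komnick et al. [18] answer the second question for a homogeneous population. They add time to a causal graph and explain the drift by the children of time and their other parents. They leave open how to proceed when no single graph describes the data, and suggest finding subgroups and explaining them locally. The obvious approach is to learn a mixture model of the whole population. This is hopeless if most of the population has no simple structure.

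We show that no such model is needed. Only the subgroups that drift have to be simple, and the remainder only has to be stationary. We work with categorical features and time-independent subgroup weights, and obtain the following results.

- For one drifting subgroup, with any graph and almost any mechanisms, three time windows determine the explanation. Two windows in general do not (Theorem 2).
- Our main result treats an unknown number of simultaneously drifting subgroups with unrelated graphs (Theorem 3). Under explicit conditions of sparsity, positivity, visibility and separation, it finds all subgroups and their explanations. The sample size is logarithmic in the number of features. The running time is polynomial for a fixed minimal weight and margin, and quasi-polynomial if both are inverse polynomial. The subgroups may then share all but polylogarithmically many mechanisms.
- For weights of at least $1/d$, the sample size is optimal. Some separation is necessary, and statistical query algorithms cannot avoid a superpolynomial running time (Theorem 4).

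The paper proceeds as follows. We fix the notion of drift (Section 2), discuss earlier work (Section 3), and recall causal drift explanations (Section 4). We then derive local explanations (Section 5), give the lower bounds (Section 6), and conclude (Section 7). All proofs are in Appendix A.

## Notation

The feature set $\mathcal F$ has $d\ge2$ elements, and the data space is $\mathcal X=\{0,\dots,q-1\}^{\mathcal F}$ with $q\ge2$. For $S\subseteq\mathcal F$, we write $x_S$ for the projection of $x$, and $\nu(x_S)$ for the marginal of a possibly signed measure $\nu$. We write $f$ for $\{f\}$. Logarithms are natural unless a base is given.

## 2 Concept Drift

A stream assigns a distribution $\mathcal D_t$ to each time $t$, and it has drift if these distributions are not all equal. Equivalently, the data $X$ and the time of observation $T$ are dependent [13].

We use three windows $t\in\{0,1,2\}$, each with a fixed distribution from which we can draw independent samples. The *contrast* of the stream is the pair of signed measures
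$$\Delta_t=\mathcal D_t-\mathcal D_0,\qquad t=1,2 .$$

## 3 Related Work

Model-based explanations describe drift by analysing a model that predicts time [13]. Drift localization finds the affected data points [14], and prediction shifts can be attributed to subgroups defined by the features [5]. These methods do not identify causal mechanisms. Causal accounts of drift [3, 15, 18] and methods for locating unknown intervention targets [22] use one causal model for the whole population. Under hidden confounding, the method of [22] returns a superset of the targets.

The closest work concerns mixtures of graphical models. Gordon et al. [12] identify the components when they share a known graph. Mazaheri et al. [19] learn a shared graph for a known number of classes, and Anandkumar et al. [1] require small separators in the union of the component graphs. For mixtures of different DAGs, Saeed et al. [20] recover a union graph, and Varıcı et al. [21] use experiments. All of these model every component. To our knowledge, none gives guarantees for the mechanism changes of individual hidden subgroups within an arbitrary population.

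We build on several known ideas. Subtracting distributions to expose a hidden subpopulation is familiar from instrumental variables [16] and contrastive learning [23]. Producing a list of candidates when most of the data is arbitrary is list-decodable learning [7], which has been applied to mixtures with separated means [11]. We obtain candidates by trying subsamples, as in [2], and fit them by a neighbourhood search in the style of [6]. We compare them in a tournament [9], which we analyse with Besag's coding sets [4]. In our setting, the tournament has to be decided by a single data point.

## 4 Computational Causality

We use the causal models of [18], restricted to three windows.

**Definition 1.** A *causal model over time* consists of a DAG on $\mathcal F\cup\{T\}$ in which $T$ has no parents and a nonempty set $C$ of children, together with a mechanism for each feature. Writing $\mathrm{pa}(f)$ for the parents of $f$ other than $T$, its distribution in window $t$ is
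$$\mu_t(x)=\prod_{f\notin C}p_f(x_f\mid x_{\mathrm{pa}(f)})\prod_{c\in C}p_{c,t}(x_c\mid x_{\mathrm{pa}(c)}).$$
We require $\mu_0>0$. The *explanation* of the model is the pair $(C,P)$, where $P=\bigcup_{c\in C}\mathrm{pa}(c)\setminus C$.

This pair is the conditional intervention of [18]. The drift is reversed by resetting the mechanisms of $C$, taking the values of $P$ into account.

The *Markov boundary* of a node consists of its parents, its children, and their other parents. The Markov boundary of time is $M=C\cup P$. All time-dependent factors of $\mu_t$ are functions of $x_M$, so
$$\mu_t(x)=\mu_0(x_{\mathcal F\setminus M}\mid x_M)\,\mu_t(x_M).\tag{1}$$

## 5 Causal Explanations of Local Concept Drift

We proceed in three steps: 1) we define local drift and show why independence tests cannot explain it, 2) we replace them by a test that works for one hidden subgroup, and 3) we separate many subgroups from each other.

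### 5.1 A Causal Model with Hidden Subgroups

Consider student records pooled from many schools, without school identifiers. One school starts a support programme, and another changes its grading. The remaining schools may differ in any way, but they do not change.

**Definition 2 (Local drift).** A stream has *local drift* if
$$\mathcal D_t=B+\sum_{j=1}^J w_j\,\mu_{j,t},$$
where each *subgroup* $\mu_j$ is a causal model over time with its own graph and a weight $w_j>0$. The *background* $B$ is an arbitrary nonnegative measure of mass $1-\sum_jw_j$. The *local explanations* are the explanations $(C_j,P_j)$ of the subgroups.

The background may contain any number of further subgroups, with feedback or hidden confounders. It may also contain stationary copies of the drifting subgroups. A typical background makes conditional independence uninformative about mechanisms.

**Theorem 1.** *Fix subgroups of total weight less than one. For Lebesgue-almost every background, the following holds for all $S\subseteq\mathcal F$ and $f\notin S$: $X_f$ is independent of $T$ given $X_S$ if and only if $X_{S\cup f}$ has no drift.*

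Thus the PC algorithm, even with exact tests, connects time to every feature whose marginal drifts. Feature relevance does no better. If there is any drift, each of the $d$ features depends on time given all the others.

### 5.2 A Single Subgroup and the Number of Windows

Independence tests compare ratios of probabilities, and the background distorts these. In differences it cancels:
$$\Delta_t=\sum_jw_j\Delta^j_t,\qquad\Delta^j_t=\mu_{j,t}-\mu_{j,0}.$$
We therefore need a notion of an unchanged mechanism for signed measures.

**Definition 3 (Passive features).** Let $\nu=(\nu_1,\nu_2)$ be signed measures and let $A,S\subseteq\mathcal F$ be disjoint. The *residual* is
$$R_\nu(A\mid S)=\min_\kappa\,\max_{t,x}\,\bigl|\nu_t(x_A,x_S)-\kappa(x_A\mid x_S)\,\nu_t(x_S)\bigr|,$$
where $\kappa$ ranges over Markov kernels. We call $A$ *passive given $S$* if the residual is zero.

The *margin* of a subgroup with contrast $\nu_t=\mu_t-\mu_0$ is the smallest of the numbers
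$$R_\nu(f\mid M\setminus f)\quad(f\in M),\qquad\quad R_\nu(c\mid S)\quad(c\in C,\ S\subseteq M\setminus c).$$

In other words, a passive feature only passes on the contrast that it receives. It cannot split that contrast into parts of opposite sign, and it treats both windows alike. The residual is the value of a linear program. The margin takes the role of faithfulness, and it depends only on the distribution of $X_M$.

**Lemma 1.** *Let $\nu$ be the contrast of a subgroup with margin $\gamma$.*

1. *If $S\supseteq M$, every $A$ is passive given $S$.*
2. *Every $f\in P$ is passive given some $S\subseteq M\setminus f$.*
3. *If $S\not\supseteq M$, then $R_\nu(M\setminus S\mid S)\ge b\gamma/(q+1)$, where $b=\min_x\mu_0(x_{S\setminus M}\mid x_M)$.*

This settles the case of one subgroup without any sparsity assumption.

**Theorem 2.** *Let $J=1$, and let the background be arbitrary.*

1. *If the margin is positive, the contrast $\Delta$ determines the explanation. The set $M$ is the smallest set given which every $A$ is passive. The set $P$ consists of those $f\in M$ that are passive given a subset of $M\setminus f$.*
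2. *For every graph, the margin is positive for Lebesgue-almost all mechanisms.*
3. *Two windows do not suffice. There are two graphs with different explanations that can produce the same pair $(\mathcal D_0,\mathcal D_1)$, even after arbitrary null sets of weights and mechanisms are excluded for both.*

If several subgroups drift at once, their contrasts are added. A feature that is passive in each summand need not be passive in the sum, so the summands have to be separated.

### 5.3 An Approach for Many Subgroups

Suppose that a region $E\subseteq\mathcal X$ contains almost all of subgroup $j$ and almost nothing of the other drifting subgroups. Then the restriction of $\Delta$ to $E$ is close to $w_j\Delta^j$, *however much background $E$ contains*. We therefore only need to separate the drifting subgroups from each other.

We do so by their conditional distributions. A *profile* $h$ assigns to each feature $f$ a map $h_f$ from $\mathcal X$ to probability vectors in $\mathbb R^q$. Each $h_f$ reads at most $k$ features, none of them $f$, and each feature is read by at most $k$ of the maps. We put
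$$\|h_f-h'_f\|=\max_x\|h_f(x)-h'_f(x)\|_2,\qquad h^j_f(x)=\mu_{j,0}(X_f=\cdot\mid x_{\mathcal F\setminus f}).$$

Our assumptions concern only the drifting subgroups. Let $k\ge1$ and $\beta,\sigma,w,\gamma\in(0,1]$.

- **(A1) Sparsity.** In each graph, the Markov boundary of every node, including time, contains at most $k$ features.
- **(A2) Positivity.** All entries of all $h^j_f(x)$ are at least $\beta$.
- **(A3) Visibility.** Each subgroup has weight at least $w$ and margin at least $\gamma$.
- **(A4) Separation.** For $j\ne l$, at least $s$ features satisfy $\|h^j_f-h^l_f\|\ge\sigma$.

By (A1), $h^j$ is a profile in which each map reads a Markov boundary. The graphs need not share a causal order, their union may be complete, and correlations need not decay with distance.

From now on, the positive constants $a_i$ and the constants in $O(\cdot)$ depend only on $q,k,\beta,\sigma$. We set
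$$\tau=\frac{\sigma}{25},\qquad\alpha=\frac{\tau^2\beta^{2k}}{8k^2+2},\qquad\varepsilon=\frac{\alpha}{12},\qquad\theta=\frac{w\gamma\beta^k}{q+1}.$$
A profile $h$ is *accurate for $j$* if $\|h_f-h^j_f\|\le\varepsilon$ for all $f$.

**Lemma 2.** *There is a procedure* Fit *that maps $r=\lceil a_1\log d\rceil\ge2$ points to a profile, or aborts, in time $d^{O(1)}$. Under (A1) and (A2), if the points are drawn independently from $\mu_{j,0}$, it returns a profile accurate for $j$ with probability at least $3/4$.*

Since $r$ is logarithmic, we can apply Fit to every $r$-subset of a small sample. The resulting list $\mathcal H$ is likely to contain an accurate profile for each subgroup, but it also contains many meaningless ones. To deal with those, we let each data point compare two profiles, using only the features on which they clearly disagree.

Let $W(h,h')=\{f:\|h_f-h'_f\|>\tau\}$, and let $e_0,\dots,e_{q-1}$ be the unit vectors. We say that $h$ *beats* $h'$ at $x$ if
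$$\sum_{f\in W(h,h')}\Bigl(\|e_{x_f}-h'_f(x)\|_2^2-\|e_{x_f}-h_f(x)\|_2^2\Bigr)>0 .\tag{2}$$

**Lemma 3.** *Assume (A1) and (A2). Let $h$ be accurate for $j$, let $h'$ be any profile, and let $X\sim\mu_{j,t}$ for any window $t$. Then $h$ fails to beat $h'$ at $X$ with probability at most $(6k+2)\beta^{-k}\exp(-a_2|W(h,h')|)$.*

The bound does not depend on $d$. This is why few differing features suffice.

Put $L=\lceil a_3(\log d\log(2/w)+\log(1/\gamma))\rceil$. We define $\operatorname{dist}(h,h')$ as the least integer $u\ge0$ for which at most $uL$ features satisfy $\|h_f-h'_f\|>u\tau$. This distance obeys the triangle inequality.

The *label* of a point $x$ is the first profile in $\mathcal H$ that beats, at $x$, every profile in $\mathcal H$ at distance at least $2$ from it. If there is no such profile, $x$ has no label. The region $E(h,u)$ consists of the points whose label is within distance $u$ of $h$.

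---

**Algorithm 1: Local Causal Explanation of Drift**

1. Draw $\lceil\log_2(300/w)\rceil$ batches of $\lceil8r/w\rceil$ points from $\mathcal D_0$. Let $\mathcal H$ list the outputs of Fit on all $r$-subsets of each batch.
2. Draw $n$ new points from $\mathcal D_0$. Call $h\in\mathcal H$ *heavy* if at least $wn/4$ of them lie in $E(h,1)$. Let $\mathcal H_0$ be an inclusion-maximal set of heavy profiles with pairwise distances at least $3$.
3. Draw $n$ new points from each window. Let $\hat\Delta^E$ denote their empirical contrast restricted to a region $E$, without renormalization.
4. Retain $h\in\mathcal H_0$ if $|\hat\Delta_t^{E(h,3)}(x_f)|>\theta/2$ for some $t$, $f$ and $x_f$. Let $\mathcal H_1$ be an inclusion-maximal set of retained profiles with pairwise distances at least $11$.
5. For each $h\in\mathcal H_1$, put $E=E(h,5)$, and *accept* $(A\mid S)$ if $R_{\hat\Delta^E}(A\mid S)\le\theta/2$.
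   - Let $M$ be a smallest set of at most $k$ features such that $(A\mid M)$ is accepted for all $A$ with $|A|\le k$. Abort if there is none.
   - Let $P$ contain those $f\in M$ for which $(f\mid S)$ is accepted for some $S\subseteq M\setminus f$.
   - Return $(E,\,M\setminus P,\,P)$.

---

The two radii in steps 4 and 5 have different purposes. A region around a meaningless profile may cut through a subgroup, which would introduce selection bias. However, if the inner region shows drift at all, the outer region contains almost the whole subgroup.

**Theorem 3.** *Consider a stream with local drift and an arbitrary background. Assume (A1)–(A4) with*
$$s\ge a_0\bigl(\log d\,\log(2/w)+\log(1/\gamma)\bigr).$$
*Given $q,k,\beta,\sigma,w,\gamma$, but not $J$, Algorithm 1 with $n=\lceil a_4(w\gamma)^{-2}\log(d/w)\rceil$ uses*
$$O\!\left(\frac{\log(d/w)}{w^2\gamma^2}\right)\text{ samples}\qquad\text{and}\qquad\frac{d^{O(\log(2/w))}}{\gamma^2}\text{ arithmetic operations}.$$
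*With probability at least $0.99$, it returns exactly one triple $(E_j,C_j,P_j)$ for each subgroup $j$ and nothing else. Here $(C_j,P_j)$ is the explanation of subgroup $j$, the regions $E_j$ are disjoint, and $\mu_{j,t}(E_j)\ge1-1/d$ for all $t$.*

*The same holds for a time-dependent background, provided that $|B_t(E)-B_0(E)|\le\theta/15$ for all $t$ and $E$.*

The regions tell the operator where each drifting subgroup lies, and the explanations say which mechanisms to reset in it. A region may also contain background points. This cannot be avoided, since the background may contain a copy of the subgroup.

## 6 Lower Bounds

We now compare Theorem 3 with what is possible. A *statistical query* algorithm with tolerance $\zeta$ [17] accesses the stream by choosing a window $t$ and a function $\varphi:\mathcal X\to[-1,1]$. It receives $\mathbb E_{\mathcal D_t}\varphi$ up to an adversarial error of at most $\zeta$.

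**Theorem 4.** *Let $q=2$, $k=1$, $\beta=\sigma=1/4$ and $\gamma\le1/4$. Call an algorithm successful if it returns the local explanations with probability at least $2/3$ on every stream satisfying (A1)–(A4).*

1. *For every $s$, a successful algorithm with $n$ samples per window has*
$$n\ge\frac{\frac23\log d-\log2}{8w^2\gamma^2}.$$
2. *Let $w$ be sufficiently small, $d\ge\log_3(1/w)+2$ and $s\le\lfloor\log_3(1/w)\rfloor/100$. Then no algorithm is successful, even if it knows all $\mathcal D_t$ exactly.*
3. *Let $d$ be sufficiently large, $s\le(\log d)^3$ and $1/d\le w\le(\log d)^{-5}$. Put $\ell=\lfloor\log(1/w)/(5\log\log d)\rfloor$. A successful statistical query algorithm with tolerance $d^{-\ell/6}$ needs more than $d^{\ell/6}/2$ queries.*

The first bound already holds for one subgroup with one drifting feature in a known uniform background. For $w\ge1/d$, the unknown graphs, the other subgroups and the arbitrary background therefore cost only a constant factor in data.

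For constant $\gamma$, the second bound shows that our separation condition is optimal up to a factor of order $\log d$. The third bound then applies to streams covered by Theorem 3, and its exponent matches ours up to a factor of order $\log\log d$. Its construction follows the moment-matching lower bounds of [8, 10]. Algorithm 1 inspects individual points, so this bound is evidence, not proof, that its running time cannot be much improved.

## 7 Conclusion

We showed that causal drift explanations do not require a causal model of the whole population. Contrasts remove everything stationary, passivity replaces conditional independence, and single data points can choose between candidate descriptions of their subgroup. Under (A1)–(A4), these ingredients recover all local explanations, with an optimal sample size for $w\ge1/d$.

Our results are theoretical. The constants are large, including those in the exponent of the running time, and we have not evaluated the method empirically. We also assumed categorical features, time-independent weights, and no hidden confounders within the drifting subgroups. Relaxing these assumptions and closing the $\log d$ gap in the separation condition remain open.

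## A Proofs

We use Hoeffding's inequality and the Chernoff bound $\mathbb P[Y<\mathbb EY/2]\le e^{-\mathbb EY/8}$ for binomial $Y$. We also note that (A2) implies
$$\mu_{j,0}(x_A\mid x_S)\ge\beta^{|A|}\qquad\text{for disjoint }A,S.\tag{3}$$
This follows from the chain rule, since every conditional of a single feature is an average of its full conditionals.

*Proof of Theorem 1.* If $X_{S\cup f}$ has no drift, it is independent of $T$, and the conditional independence follows.

Otherwise, the vector $v=\Delta_t(X_f=\cdot,x_S)$ is nonzero for some $t$ and $x_S$. It does not depend on $B$. Conditional independence would force $\mathcal D_0(X_f=\cdot,x_S)$ to lie on the line $\mathbb Rv$, which is an affine condition on $B$.

Suppose that a strictly positive $B$ satisfies this condition. Move a little mass between two points that agree with $x_S$ and differ only in $f$. This changes the vector $\mathcal D_0(X_f=\cdot,x_S)$ but keeps its positive sum, so the vector leaves the line. The condition therefore defines a null set. There are finitely many pairs $(f,S)$. ∎

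*Proof of Lemma 1.* 1. By (1), the kernel $\kappa=\mu_0(x_A\mid x_S)$ satisfies $\mu_t(x_A,x_S)=\kappa\,\mu_t(x_S)$ for all $t$. Subtract the equation for $t=0$.

2. Fix a topological order. Let $V$ be the set of features preceding $f$, and put $S=V\cap M$. The marginal $\mu_t(x_{V\cup f})$ is the product of the mechanisms of $V\cup f$. Since $f\notin C$, its time-dependent factors are functions of $x_S$. Hence $\mu_t(x_f,x_S)=\mu_0(x_f\mid x_S)\mu_t(x_S)$, and we subtract again.

3. Let $\rho=R_\nu(M\setminus S\mid S)$, attained by $\kappa$, and fix a value $y$ of $X_{S\setminus M}$. By (1), $\nu_t(x_M,y)=\mu_0(y\mid x_M)\nu_t(x_M)$. Dividing the inequality that defines $\rho$ by $\mu_0(y\mid x_M)$ gives
$$|\nu_t(x_M)-\lambda(x_M)\,\nu_t(x_{S\cap M},y)|\le\rho/b$$
for a function $\lambda\ge0$ that does not depend on $t$.

Choose $f\in M\setminus S$ and put $\Lambda=\sum_{x_f}\lambda$. Summing over $x_f$ gives
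$$|\nu_t(x_{M\setminus f})-\Lambda(x_{M\setminus f})\,\nu_t(x_{S\cap M},y)|\le q\rho/b .$$
Take a Markov kernel $\kappa'$ with $\kappa'\Lambda=\lambda$. The two inequalities show that $\gamma\le R_\nu(f\mid M\setminus f)\le(q+1)\rho/b$. ∎

*Proof of Theorem 2.* 1. We have $\Delta=w_1\Delta^1$, and residuals scale by $w_1$. Parts 1 and 3 of Lemma 1 characterize $M$. Part 2 and the positive margin distinguish $P$ from $C$.

2. Fix positive mechanisms outside $C$, and a pair $(f\mid S)$ from the definition of the margin. Let $\Theta$ be the polytope of all choices of mechanisms for $C$ in one window. For $\vartheta\in\Theta$, with resulting distribution $\mu_\vartheta$, define the polynomial map
$$y(\vartheta)=\bigl(\mu_\vartheta(X_f=0,X_S=0),\ \mu_\vartheta(X_f=1,X_S=0)\bigr).$$

Its image contains points $(u,0)$ and $(0,u')$ with $u,u'>0$. If $f\in C$, make $X_f$ constantly $0$ or constantly $1$. If $f\in P$, then $f$ has a child $c\in C\subseteq S$. Let $X_c=0$ hold exactly when $X_f=0$, or exactly when $X_f=1$. In both cases, choose the other mechanisms of $C$ uniform.

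Let $\vartheta_t$ be the mechanisms in window $t$. If $f$ is passive given $S$, then $y(\vartheta_1)-y(\vartheta_0)$ and $y(\vartheta_2)-y(\vartheta_0)$ are multiples of one nonnegative vector. There are two cases.

- If $y(\Theta)$ is not contained in a line, the determinant of the two differences is a nonzero polynomial on $\Theta^3$. It vanishes only on a null set.
- If $y(\Theta)$ is contained in a line, that line has direction $(u,-u')$. Passivity then forces $y(\vartheta_1)=y(\vartheta_0)$. This also defines a null set, since $y$ is not constant.

A finite union over $(f\mid S)$ and Fubini's theorem give the claim.

3. Take binary features $1\to2$, with $C=\{1\}$ in the first graph and $C=\{1,2\}$ in the second. The contrast $\Delta_1$ lies in the three-dimensional space of signed measures with total mass zero.

For the first graph, put $u=\Delta_1(X_1=1)$ and $\kappa_i=p_2(1\mid i)$. Then $\Delta_1(1,1)=u\kappa_1$ and $\Delta_1(0,1)=-u\kappa_0$. So the map from the weight and mechanisms to $\Delta_1$ is a submersion at every interior point with $u\ne0$. Fix such a point with $w_1<1/4$.

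The second parametrization contains the first, so it is also a submersion there. A submersion is a projection in suitable local coordinates. By Fubini's theorem, almost every nearby contrast therefore has, for each graph, a preimage with $w_1<1/4$ outside the excluded null set.

For each of these two preimages, choose $B=U-w_1\mu_0\ge0$, where $U$ is uniform. Both streams then have $\mathcal D_0=U$ and $\mathcal D_1=U+\Delta_1$. ∎

*Proof of Lemma 2.* Put $\varepsilon_0=\varepsilon/(6k+3)$, and let $\hat\mu$ be the empirical distribution. For each $f$, Fit searches for a set $N\not\ni f$ with $|N|\le k$ such that
$$\|\hat\mu(X_f=\cdot\mid x_N)-\hat\mu(X_f=\cdot\mid x_{N\cup N'})\|_2\le2\varepsilon_0$$
for all $x$ and all $N'\not\ni f$ with $|N'|\le k$. Let $g_f(x)=\hat\mu(X_f=\cdot\mid x_N)$.

Call an argument of $g_f$ *weak* if changing it alone never moves $g_f$ by more than $6\varepsilon_0$. We obtain $h_f$ from $g_f$ by fixing all weak arguments to $0$. Fit aborts if a conditional is undefined, a search fails, or $h$ is not a profile. This takes time $d^{O(1)}$.

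Now let the points come from $\mu_{j,0}$. By (3), each conditioning event has probability at least $\beta^{2k}$. Apply Hoeffding's inequality to the at most $(qd+1)^{2k+1}$ marginal probabilities involved. For large $a_1$, with probability at least $3/4$, all empirical conditionals given at most $2k$ features are within $\varepsilon_0$ of the true ones.

On this event, the features in the Markov boundary of $f$ form a set that passes the search. Taking this set as $N'$ shows that any set that passes gives $\|g_f-h^j_f\|\le3\varepsilon_0$. Every argument outside the Markov boundary is therefore weak, so $h$ is a profile by (A1). Fixing the weak arguments adds an error of at most $6k\varepsilon_0$. The total error is at most $\varepsilon$. ∎

*Proof of Lemma 3.* By (1) and (3), $\mu_{j,t}\le\beta^{-k}\mu_{j,0}$. It therefore suffices to treat $t=0$ and prove the bound without the factor $\beta^{-k}$.

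Write $W=W(h,h')$, which we may assume to be nonempty, and $v_f=h_f(X)-h'_f(X)$. The summand of $f$ in (2) equals
$$\|v_f\|_2^2+2\langle h^j_f(X)-h_f(X),v_f\rangle+\xi_f,\qquad\xi_f=2\langle e_{X_f}-h^j_f(X),v_f\rangle .$$
We bound the sums of the three terms separately.

*First term.* Let $U_f$ be the set of at most $2k$ features read by $h_f$ or $h'_f$. For $f\in W$, some value of $X_{U_f}$ gives $\|v_f\|_2>\tau$. Each feature lies in at most $2k$ of the sets $U_f$, so each set meets at most $4k^2$ others. We can thus choose at least $|W|/(4k^2+1)$ features of $W$ whose sets are pairwise disjoint.

Reveal these sets one after another. By (3), each takes its designated value with conditional probability at least $\beta^{2k}$. The number of such successes dominates a binomial variable, so the Chernoff bound gives
$$\mathbb P\Bigl[\sum_{f\in W}\|v_f\|_2^2<\alpha|W|\Bigr]\le\exp\Bigl(-\frac{\beta^{2k}|W|}{8(4k^2+1)}\Bigr).$$

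*Second term.* Since $h$ is accurate and $\|v_f\|_2\le\sqrt2$, this term is at least $-3\varepsilon=-\alpha/4$ for each $f$.

*Third term.* Join two features if the map of one reads the other in $h$, $h'$ or $h^j$. This graph has degree at most $6k$, so $W$ splits into $6k+1$ independent sets.

Fix one such set $I$ and condition on $X_{\mathcal F\setminus I}$. The variables $X_f$ with $f\in I$ are then independent with distributions $h^j_f(X)$, and their vectors $v_f$ are constant. Hence the $\xi_f$ with $f\in I$ are independent and centred, with $|\xi_f|\le4$. Hoeffding's inequality gives
$$\mathbb P\Bigl[\sum_{f\in I}\xi_f<-\frac{\alpha|W|}{12k+2}\Bigr]\le\exp\Bigl(-\frac{\alpha^2|W|}{32(12k+2)^2}\Bigr).$$

Outside these $6k+2$ events, the sum in (2) is at least $(\alpha-\alpha/4-\alpha/2)|W|>0$. ∎

*Proof of Theorem 3.* We allow the background to vary as in the last sentence of the theorem. Note that $J\le1/w$. We exclude three events, each of probability at most $1/300$.

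*The list contains every subgroup.* By the Chernoff bound, a batch contains at least $r$ points of subgroup $j$ with probability at least $1-e^{-r}\ge3/4$. The first $r$ of these are independent draws from $\mu_{j,0}$. By Lemma 2, each batch thus yields a profile accurate for $j$ with probability at least $1/2$. Except with probability $Jw/300\le1/300$, the list contains an accurate profile $\hat h^j$ for every $j$. Fix such a list. Its size satisfies
$$|\mathcal H|\le\lceil\log_2(300/w)\rceil\,(9e/w)^r=d^{O(\log(2/w))}.$$

Choose $a_3$ so large that
$$\pi:=(6k+2)\beta^{-k}\,|\mathcal H|\,e^{-a_2L}\le\min\{\theta/15,\ 1/d\}.$$
Then choose $a_0$ so large that $s\ge20L$. For $j\ne l$, the profiles $\hat h^j$ and $\hat h^l$ differ by at least $\sigma-2\varepsilon\ge23\tau$ in at least $20L$ features. Hence
$$\operatorname{dist}(\hat h^j,\hat h^l)\ge20.\tag{4}$$

*Labels are close to the truth.* Profiles at distance at least $2$ have $|W|>L$. Let $X\sim\mu_{j,t}$. By Lemma 3 and a union bound, with probability at least $1-\pi$, the profile $\hat h^j$ beats at $X$ all profiles of the list at distance at least $2$ from it. In that case $X$ has a label. Two profiles cannot beat each other, so the label is within distance $1$ of $\hat h^j$. For all $h$, $u$ and $t$, it follows that
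$$\begin{aligned}\operatorname{dist}(h,\hat h^j)\le u-1&\ \Longrightarrow\ \mu_{j,t}(E(h,u))\ge1-\pi,\\ \operatorname{dist}(h,\hat h^j)\ge u+2&\ \Longrightarrow\ \mu_{j,t}(E(h,u))\le\pi.\end{aligned}\tag{5}$$

*Step 2 leaves few profiles.* By (5), $\mathcal D_0(E(\hat h^j,1))\ge w/2$. So all $\hat h^j$ are heavy, except with probability $Je^{-wn/16}$. This is at most $1/300$ for large $a_4$. By maximality, each $\hat h^j$ is then within distance $2$ of a member of $\mathcal H_0$. The regions $E(h,1)$ with $h\in\mathcal H_0$ are disjoint, so $|\mathcal H_0|\le4/w$.

*The background cancels.* The points of step 3 are independent of $\mathcal H$ and $\mathcal H_0$. Consider the events $E(h,u)\cap\{X_S=x_S\}$ with $h\in\mathcal H_0$, $u\in\{3,5\}$ and $|S|\le2k$. There are at most $(8/w)(qd+1)^{2k}$ of them. For large $a_4$, Hoeffding's inequality shows that all their empirical contrasts are within $\theta/15$ of the true ones, except with probability $1/300$.

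Let $E$ be one of these regions. Suppose that every subgroup falls under one of the two cases of (5), and let $I$ be the set of subgroups in the first case. Sampling contributes an error of at most $\theta/15$. The subgroups contribute an error of at most $\sum_jw_j\pi\le\theta/15$, and the background at most $\theta/15$. Therefore
$$\Bigl|\hat\Delta^E_t(x_S)-\sum_{j\in I}w_j\Delta^j_t(x_S)\Bigr|\le\theta/5\qquad\text{for }|S|\le2k.\tag{6}$$

*Step 4 keeps one profile per subgroup.* If $h\in\mathcal H_0$ has distance at least $5$ from all $\hat h^j$, then (6) holds for $E(h,3)$ with $I=\emptyset$. So $h$ is not retained.

If $\operatorname{dist}(h,\hat h^j)\le2$, then by (4) the bound (6) holds for $E(h,3)$ with $I=\{j\}$. Since $\Delta^j_t$ has total mass zero, any $c\in C_j$ satisfies
$$\max_{t,x_c}|\Delta^j_t(x_c)|=R_{\Delta^j}(c\mid\emptyset)\ge\gamma .$$
As $w\gamma-\theta/5>\theta/2$, the profile $h$ is retained.

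Thus every retained profile is within distance $4$ of exactly one $\hat h^j$, and every $j$ occurs. Two retained profiles have distance at most $8$ if they belong to the same subgroup, and at least $12$ otherwise. Hence $\mathcal H_1$ contains exactly one profile for each subgroup.

For the profile $h$ of subgroup $j$, put $E_j=E(h,5)$. These regions are disjoint. By (4) and (5), we have $\mu_{j,t}(E_j)\ge1-1/d$, and (6) holds for $E_j$ with $I=\{j\}$.

*Step 5 returns the explanation.* By (6), each residual computed in step 5 is within $2\theta/5$ of the residual of $w_j\Delta^j$. So a pair is accepted if the latter is zero, and rejected if it is at least $\theta$.

By Lemma 1 and (3), a set $S$ with $|S|\le k$ passes all tests if $S\supseteq M_j$. Otherwise it fails for $A=M_j\setminus S$. The algorithm therefore finds $M_j$. Each $f\in P_j$ is accepted for some subset of $M_j\setminus f$, by part 2 of Lemma 1. Each $c\in C_j$ is rejected for all subsets of $M_j\setminus c$, since $w_j\gamma\ge\theta$.

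*Resources.* Step 1 uses $O(w^{-1}\log d\log(2/w))=O(w^{-2}\log d)$ points, and steps 2 and 3 use $4n$ points. Fitting, distances and labels take $n|\mathcal H|^2d^{O(1)}$ operations, where we count aborted fits in $|\mathcal H|$. Step 5 solves $d^{O(1)}$ linear programs of constant size for each of at most $4/w$ regions. Since $1/w\le d^{\log_2(1/w)}$, the total is $d^{O(\log(2/w))}/\gamma^2$. ∎

*Proof of Theorem 4.* In all three constructions, the features are independent within each subgroup, and exactly one of them drifts. The margin is then the largest change in the probabilities of that feature. Features that are not mentioned are uniform.

1. Take a uniform background and one subgroup of weight $w$. Choose a feature $c$ uniformly at random. In the subgroup, let $\mathbb P[X_c=1]$ be $1/2$ in window $0$ and $1/2+\gamma$ in windows $1$ and $2$.

For $t=1,2$, the Kullback–Leibler divergence of $\mathcal D_t$ from the uniform distribution is at most $4w^2\gamma^2$. The mutual information between $c$ and the sample is thus at most $8nw^2\gamma^2$. Fano's inequality gives $\frac23\log d\le8nw^2\gamma^2+\log2$.

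2. Put $m=\lfloor\log_3(1/w)\rfloor$. Identify each word of $\{\frac14,\frac12,\frac34\}^m$ with a product distribution on the first $m$ features. A Hamming ball of radius $m/100$ contains at most $1.07^m$ words. A greedy choice therefore gives at least $2.8^m$ words with pairwise distances greater than $m/100$.

The sum of any subset of these distributions has $2^m$ entries, each a multiple of $4^{-m}$ in $[0,3^m]$. For large $m$, the number of possible sums is at most
$$(12^m+1)^{2^m}<2^{2.8^m}.$$
So two different subsets have the same sum. After removing their intersection, they are disjoint. Both are nonempty, because they have the same total mass.

Make each of their members a subgroup of weight $3^{-m}\ge w$, and let the background be uniform. Choose a further feature $c$. After window $0$, move $\mathbb P[X_c=1]$ from $1/2$ to $3/4$ in the first subset and to $1/4$ in the second. Then (A1)–(A4) hold, but the contrasts cancel. The stream does not depend on $c$, for which there are at least two choices.

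3. Put $m=\lfloor\log_2(1/w)\rfloor$ and $N=\lceil4(\log d)^3\rceil$. We first choose $g_0,\dots,g_N\in\mathbb F_2^m$ with two properties:

- No nonempty set of at most $\ell$ of these vectors sums to zero.
- For each $z\ne0$, at least $N/4$ indices $i\ge1$ have $\langle g_i,z\rangle=1$.

For large $d$, uniformly random vectors violate the first property with probability at most $(N+2)^\ell2^{-m}\le2w^{1/5}\le2/\log d$. They violate the second with probability at most $2^me^{-N/8}\le de^{-N/8}$. Suitable vectors therefore exist.

Encode the feature values as $\pm1$, and choose a uniformly random injection $\iota:\{0,\dots,N\}\to\mathcal F$. Let $B=0$. For each $z\in\mathbb F_2^m$, create a subgroup of weight $2^{-m}$ in which $X_{\iota(i)}$ has mean $\frac12(-1)^{\langle g_i,z\rangle}$. The only exception is that $X_{\iota(0)}$ has mean zero in window $0$. By the second property, (A1)–(A4) hold. Every explanation equals $(\{\iota(0)\},\emptyset)$.

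Let $\chi_S=\prod_{f\in S}x_f$ for nonempty $S$. Averaging over $z$ shows that $\mathbb E_{\mathcal D_t}\chi_S=0$, unless $S=\iota(I)$ with $\sum_{i\in I}g_i=0$. By the first property, this requires $|I|>\ell$.

Fix a query $\varphi=\sum_S\hat\varphi(S)\chi_S$. Parseval's identity and the Cauchy–Schwarz inequality give $\mathbb E_\iota|\hat\varphi(\iota(I))|\le\binom d{|I|}^{-1/2}$. With $U$ the uniform distribution, we obtain for large $d$
$$\mathbb E_\iota\bigl|\mathbb E_{\mathcal D_t}\varphi-\mathbb E_U\varphi\bigr|\le\sum_{i=\ell+1}^{N+1}\binom{N+1}{i}\binom di^{-1/2}\le\sum_{i>\ell}\Bigl(\frac{(N+1)^{3/2}}{\sqrt d}\Bigr)^{i}\le d^{-\ell/3}.$$
By Markov's inequality, $\mathbb E_U\varphi$ is a valid answer except with probability $d^{-\ell/6}$.

Consider the run in which each query is answered by $\mathbb E_U\varphi$. This run is independent of $\iota$, so its output is correct with probability at most $1/d$. If it makes at most $d^{\ell/6}/2$ queries, all its answers are valid with probability at least $1/2$. Against an oracle that gives these answers whenever they are valid, the algorithm thus succeeds with probability at most $1/2+1/d<2/3$. ∎
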